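\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\cD}{{\mathcal D}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\R}{{\mathbb R}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}

\begin{document}

\title[Input memory and the optimal cost]{On the identifiability of input memory kernels from the optimal quadratic cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
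\subjclass[2020]{49N10, 49N45, 35R09, 93B30, 34A55}

\begin{abstract}
We ask whether the optimal cost of the linear quadratic problem for $w'=Aw+B(u+k*u)$, known for all initial data and all horizons up to $T$, determines the kernel $k\in L^2(0,T;\R)$. For real plants with one input, one output and finite relative degree, we prove that it determines every kernel if and only if $T$ does not exceed the minimal time of an explicit observability inequality. Beyond that time, the undetermined kernels form a nonempty, nowhere dense set. For any number of inputs and outputs we prove uniqueness for every $T$, provided $B$ maps into the domain of $A$ and $A$ has a suitable sequence of observed high-frequency modes.
\end{abstract}

\maketitle

\section{Introduction}

This article concerns an inverse problem for the linear quadratic (LQ) control of evolution equations whose input acts through a memory term. The direct problem was solved by Acquistapace and Bucci \cite{AB}. They represent the optimal cost and the optimal feedback by three operators $P_0,P_1,P_2$, which satisfy a coupled Riccati system. If the evolution starts with no control history, its cost involves $P_0$ alone. The memory kernel $k$ does not appear in the equation for $P_0$, and affects it only through the coupling. The question we address is whether $P_0$ still determines $k$.

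Counting suggests that it should, since the datum is an operator-valued function and the unknown is a scalar one. The answer turns out to depend on the free dynamics. For real plants with one input, one output and finite relative degree, uniqueness fails exactly when a certain derivative of the free output can be predicted from the past of that output before time $T$. For the actuators and sensors specified in Proposition~\ref{p:examples}, it fails at every horizon for the heat equation on an interval. It holds at every horizon for the heat equation on a square and for the wave equation. For the simplest equation with delay $d$, it holds if and only if $T\le 3d$.

The Riccati theory for equations with memory was developed in \cite{Pan,AB0,AB,AB2}; in all these works the kernel is given. Inverse LQ problems go back to Kalman \cite{Kal}. On a finite horizon, \cite{LYH} recovers the cost functional from optimal controls, and the recent work \cite{YN} recovers the matrices of an unknown plant from optimal trajectories. Both concern finite-dimensional systems without memory. Memory kernels have been identified from measurements made on solutions, see e.g.\ \cite{CG,AIW}. Here no trajectory is observed, and the data are the minimal values only. We know of no earlier uniqueness theorem or counterexample for this problem.

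As for methods, the argument has four principal steps:
\begin{itemize}
\item a nonlinear change of unknown $k\mapsto q$, after which the cost is computed from a linear Dirac system with potential $q$;
\item a description of the times at which two potentials with the same cost can separate;
\item the proof that such a time forces an observability inequality;
\item conversely, the construction of two potentials with the same cost from that inequality.
\end{itemize}

The first step rests on known ideas. Equations \eqref{e:goursat} and \eqref{e:dirac} below are of Krein--Levinson and Chandrasekhar type \cite{Lin,KLM,IP}. The map from the impulse response to $q$ is A.~L.~Sakhnovich's solution of the inverse problem for skew-self-adjoint Dirac systems; see \cite[(3.8)--(3.9)]{FKS}. We prove the versions we need. In the last step we borrow the idea of prescribing one scattering coefficient and completing it by spectral factorization, which is used in pulse design \cite{PLNM} and for time-limited signals \cite{SVPK}. The additional difficulty here is that the coefficient must annihilate all free outputs and come from a square integrable kernel, with an arbitrarily small loss of time.

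\subsection{The problem setup}
Let $H$ and $U$ be separable Hilbert spaces. Let $A$ generate a $C_0$-semigroup on $H$, and let $B\in\cL(U,H)$, $C\in\cL(H)$ and $T>0$. These data are known. For $k\in L^2(0,T;\R)$ consider the mild solution of
\begin{equation}\label{e:system}
w'=Aw+Bu+\int_0^t k(t-s)Bu(s)\,ds,\qquad w(0)=x,
\end{equation}
and the optimal cost at horizon $\tau\in[0,T]$,
\[
V_k(\tau,x)=\min_{u\in L^2(0,\tau;U)}\int_0^\tau\big(\|Cw(t)\|^2+\|u(t)\|^2\big)\,dt .
\]
The minimizer is continuous. We write its initial value as $-F(\tau)x$ and call $F$ the \emph{state gain}. In the notation of \cite{AB}, with $t=T-\tau$,
\[
V_k(\tau,x)=(P_0(t)x,x),\qquad F(\tau)=B^*P_0(t)+P_1(t,t)^*.
\]
The first Riccati equation of \cite[statement S5]{AB} reads, for $x\in\cD(A)$,
\begin{equation}\label{e:riccati}
\partial_\tau V_k(\tau,x)=2\Re\,(P_0(T-\tau)x,Ax)+\|Cx\|^2-\|F(\tau)x\|^2 .
\end{equation}

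\begin{problem}[\bf The inverse problem]
Call $k$ \emph{identifiable} if it is the only $\tilde k\in L^2(0,T;\R)$ such that $V_{\tilde k}=V_k$ on $[0,T]\times H$. Which kernels are identifiable?
\end{problem}

Set $f_x(t)=Ce^{tA}x$ (the \emph{free output}) and $G(t)=Ce^{tA}B$. Then
\begin{equation}\label{e:output}
Cw=f_x+g*u,\qquad g:=G+k*G .
\end{equation}
We give a complete answer under the following hypotheses.

\begin{assumptions}[\bf Scalar plants]\label{a:scalar}
The space $H$ is real, $U=\R$, and $C$ has rank one; we regard $B$ as a vector of $H$ and $C$ as an element of $H^*$. For some integer $r\ge1$, the \emph{relative degree}, we have $G\in H^r_{\rm loc}([0,\infty))$ and
\[
G^{(j)}(0)=0\quad(0\le j<r-1),\qquad \gamma:=G^{(r-1)}(0)\ne0 .
\]
\end{assumptions}

For instance, the condition on $G$ holds with $r=1$ if $B\in\cD(A)$ and $CB\neq0$. Consider the observability inequality
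\begin{equation}\label{e:obs}
|CA^{2r}e^{\tau A}x|^2\le c\int_0^\tau|Ce^{tA}x|^2\,dt\qquad\forall x\in\cD(A^{2r}),
\end{equation}
and define
\[
T^*=\inf\{\tau>0:\ \text{\eqref{e:obs} holds for some }c\}\in[0,\infty].
\]
Replacing $x$ by $e^{sA}x$ shows that if \eqref{e:obs} holds at $\tau$, it holds at all later times.

\subsection{Main results}

\begin{theorem}\label{t:main}
Under Assumptions~\ref{a:scalar} the following statements hold.
\begin{enumerate}
\item[\bf S1.] If $T\le T^*$, every $k\in L^2(0,T;\R)$ is identifiable.
\item[\bf S2.] If $T>T^*$, there are two distinct kernels in $L^2(0,T;\R)$ with the same optimal cost and the same state gain at all horizons $\tau\le T$.
\item[\bf S3.] For every $T$, the identifiable kernels include $k=0$ and an open dense subset of $L^2(0,T;\R)$.
\end{enumerate}
\end{theorem}

Proposition~\ref{p:criterion} below gives a necessary and sufficient condition for an individual kernel to be identifiable. The next result shows that $T^*$ can take any value in $[0,\infty]$.

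\begin{proposition}\label{p:examples}
Under Assumptions~\ref{a:scalar}, $T^*=0$ if $\dim H<\infty$. The following plants satisfy those assumptions with $r=1$.
\begin{enumerate}
\item[(i)] Let $A$ be the Dirichlet Laplacian in $L^2(\Omega)$, with $B\in\cD(A)$, $C\in H^*$ and $CB\ne0$. If $\Omega=(0,\pi)$, then $T^*=0$. If $\Omega=(0,\pi)^2$ and $C$ annihilates no eigenspace, then $T^*=\infty$.
\item[(ii)] Consider $y_{tt}=\Delta y+b\,(u+k*u)$ in $H_0^1(\Omega)\times L^2(\Omega)$, $\Omega$ bounded, with output $(y_t,c)_{L^2}$. Suppose $b\in H_0^1(\Omega)$, $(b,c)_{L^2}\ne0$, and $c$ is not a finite sum of eigenfunctions. Then $T^*=\infty$.
\item[(iii)] For $y'(t)=-y(t-d)+(u+k*u)(t)$ in $\R\times L^2(-d,0)$, with output $y(t)$, we have $T^*=3d$.
\end{enumerate}
\end{proposition}

Uniqueness for plants of wave type does not need scalar inputs and outputs.

\begin{theorem}\label{t:multi}
Let $H$, $U$ be complex and $BU\subset\cD(A)$. Suppose there are eigenvectors $A\phi_n=\lambda_n\phi_n$, not necessarily normalized, such that
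\[
\sup_n|\Re\lambda_n|<\infty,\qquad|\lambda_n|\to\infty,\qquad C\phi_n\to z\ \text{in }H,\qquad B^*C^*z\neq0 .
\]
Then, for every $T$, the functions $V_k(\cdot,\phi_n)$ on $[0,T]$ determine $k\in L^2(0,T;\R)$.
\end{theorem}

\begin{remarks}
(i) If $C$ has finite rank, $CBU=CH$ and $C\phi_n\ne0$, the two conditions on $z$ can always be met: normalize $\|C\phi_n\|=1$ and pass to a subsequence.
(ii) The condition in Theorem~\ref{t:multi} is only sufficient. We do not have a sharp criterion for several inputs or outputs.
\end{remarks}

\subsection{An overview}
Section~\ref{s:dirac} introduces the potential and the Dirac system. Section~\ref{s:criterion} characterizes the identifiable kernels and proves S3. Statements S1 and S2 are proved in Sections~\ref{s:S1} and \ref{s:S2}, and Theorem~\ref{t:multi} in Section~\ref{s:multi}. Proposition~\ref{p:examples} is proved in the Appendix.

In convolutions, functions are extended by zero. We write $\delta$ for the Dirac mass, $\partial$ for the distributional derivative on $\R$, $\check\varphi(s)=\varphi(-s)$, and $\hat\varphi(\lambda)=\int e^{-\lambda s}\varphi(s)\,ds$. We use two classical results of Krein \cite{Kre}, valid for $\psi\in L^1(\R)$ and $\gamma\in\R\setminus\{0\}$.
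\begin{enumerate}
\item[(K1)] If $\gamma+\hat\psi$ has no zero on $i\R$, the solutions $\varphi\in L^2(\R_+)$ of $\gamma\varphi+\psi*\varphi=0$ on $\R_+$ form a finite-dimensional space.
\item[(K2)] If $\psi$ is real and even and $\gamma^2+\hat\psi>0$ on $i\R$, then $\gamma^2\delta+\psi=b*\check b$, where $b\in\gamma\delta+L^1(\R_+;\R)$ has a convolution inverse $b^{-1}\in\gamma^{-1}\delta+L^1(\R_+;\R)$.
\end{enumerate}

\section{The optimal pair. Reduction to a Dirac system}\label{s:dirac}

In Sections~\ref{s:dirac}--\ref{s:S2}, Assumptions~\ref{a:scalar} are in force. The aim of this section is to replace $k$ by an unknown on which the cost depends more simply.

\subsection{Optimality condition, the potential}
Let $g\in C([0,T];\R)$ be arbitrary. On $L^2(0,\tau)$ set $\cG_\tau u=g*u$ and $S_\tau=I+\cG_\tau\cG_\tau^*$. Given $f$, the unique minimizer $u$ of $\|f+\cG_\tau u\|^2+\|u\|^2$ and its output $y$ are characterized by
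\begin{equation}\label{e:opt}
y=f+\cG_\tau u,\qquad u=-\cG_\tau^*y .
\end{equation}
Thus $y=S_\tau^{-1}f$, and the minimum equals $(y,f)$.

Let $(\alpha_\tau,\beta_\tau)$ be the pair $(u,y)$ for the datum $f=g$:
\begin{equation}\label{e:pair}
\beta_\tau=g+\cG_\tau\alpha_\tau,\qquad\alpha_\tau=-\cG_\tau^*\beta_\tau .
\end{equation}
We call $q(\tau):=\beta_\tau(\tau)$ the \emph{potential} of $g$. Extended by zero to $L^2(0,T)$, the operators $\cG_\tau$ are norm continuous in $(\tau,g)$. Hence $\alpha_\tau,\beta_\tau$ depend continuously on $(\tau,g)$ in $L^2$. By \eqref{e:pair}, $\alpha_\tau(s)$ and $\beta_\tau(s)$ are then continuous on $0\le s\le\tau\le T$, and $g\mapsto q$ is continuous in $C[0,T]$. Define
\[
(\cE f)(\tau)=f(\tau)+\int_0^\tau\alpha_\tau(s)f(\tau-s)\,ds,\qquad
(\cF f)(\tau)=\int_0^\tau\beta_\tau(s)f(s)\,ds .
\]
The operator $\cE$ is the identity plus a Volterra operator, so it is invertible on $L^2(0,T)$.

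\begin{lemma}\label{l:key}
Let $f\in C[0,T]$ and $e=\cE f$. The solution of \eqref{e:opt} is
\begin{equation}\label{e:repr}
y(s)=e(s)+\int_s^\tau e(t)\alpha_t(t-s)\,dt,\qquad u(s)=-\int_s^\tau e(t)\beta_t(t-s)\,dt .
\end{equation}
The minimum equals $\int_0^\tau e(t)^2dt$, and $u(0)=-(\cF f)(\tau)$.
\end{lemma}

\begin{proof}
{\bf 1.} Define $y,u$ by \eqref{e:repr}, at first with an arbitrary continuous $e$. Fubini's theorem and the first equation in \eqref{e:pair} give
\[
(\cG_\tau^*y)(s)=\int_s^\tau e(t)\,(g+g*\alpha_t)(t-s)\,dt=-u(s).
\]
Moreover,
\[
(g*u)(s)=-\int_0^\tau M(s,t)e(t)\,dt,\qquad M(s,t)=\int_0^{\min(s,t)}g(s-p)\beta_t(t-p)\,dp .
\]
For $t>s$ we have $M(s,t)=(\cG_t^*\beta_t)(t-s)=-\alpha_t(t-s)$. Therefore
\[
(y-g*u)(s)=e(s)+\int_0^sM(s,t)e(t)\,dt .
\]
Choose $e$ so that the right side equals $f$. This is a Volterra equation that does not involve $\tau$. With this choice \eqref{e:repr} solves \eqref{e:opt} for every $\tau$, and $e(\tau)=y(\tau)$.

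{\bf 2.} Let $R\varphi=\varphi(\tau-\cdot)$, so that $R\cG_\tau R=\cG_\tau^*$. By \eqref{e:pair}, $Rg=R\beta_\tau-\cG_\tau^*R\alpha_\tau$ and $R\alpha_\tau=-\cG_\tau R\beta_\tau$. Hence
\[
y(\tau)-f(\tau)=(Rg,u)=-(\cG_\tau R\beta_\tau,y)-(R\alpha_\tau,y-f)=(R\alpha_\tau,f).
\]
This proves $e=\cE f$. Then \eqref{e:repr} gives $(y,f)=\int_0^\tau e\,\cE f=\int_0^\tau e^2$. Finally, $-u(0)=(g,S_\tau^{-1}f)=(\beta_\tau,f)$.
\end{proof}

Since $\cE g=q$, the choice $f=g$ in \eqref{e:repr} yields
\begin{equation}\label{e:goursat}
\beta_\tau(s)=q(s)+\int_s^\tau q(t)\alpha_t(t-s)\,dt,\qquad
\alpha_\tau(s)=-\int_s^\tau q(t)\beta_t(t-s)\,dt .
\end{equation}
Inserting these formulas in the definitions of $\cF$ and $\cE$, we obtain
\begin{equation}\label{e:EF}
\cF f=\int_0^\cdot q\,\cE f\quad(f\in L^2),\qquad(\cE f)'=\cE (f')-q\,\cF f\quad(f\in H^1).
\end{equation}

\subsection{The potential as a new unknown}
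If $\alpha\in L^2(0,\tau)$, then $a=\delta+\alpha$ has a convolution inverse $h=\delta+h_0$ with $h_0\in L^2_{\rm loc}([0,\infty))$. We use the letters $a$ and $h$ in this sense, with or without subscripts.

\begin{lemma}\label{l:bijection}
{\rm(a)} Suppose that $\alpha\in L^2(0,\tau)$ and $\beta\in C[0,\tau]$ satisfy
\begin{equation}\label{e:unit}
a*\check a+\beta*\check\beta=\delta .
\end{equation}
Then $(\alpha,\beta)$ solves \eqref{e:pair} with $g=h*\beta$.

{\rm(b)} Every pair $(\alpha_\tau,\beta_\tau)$ satisfies \eqref{e:unit}, and $\hat a_\tau(0)=\cos\int_0^\tau q$.

{\rm(c)} The map $g\mapsto q$ is a homeomorphism of $C[0,T]$.
\end{lemma}

\begin{proof}
{\bf 1.} In (a), the first equation of \eqref{e:pair} is $a*g=\beta$. Convolving \eqref{e:unit} with $\check h$ gives $a+\beta*\check g=\check h$. The right side vanishes on $(0,\tau)$, which is the second equation.

{\bf 2.} For any $q\in C[0,T]$, successive approximations give a unique continuous solution of \eqref{e:goursat}, depending continuously on $q$. Its transforms satisfy
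\[
\partial_\tau\hat a_\tau(\lambda)=-q(\tau)e^{-\lambda\tau}\hat\beta_\tau(-\lambda),\qquad
\partial_\tau\hat\beta_\tau(\lambda)=q(\tau)e^{-\lambda\tau}\hat a_\tau(-\lambda),
\]
with initial values $1$ and $0$. It follows that $\hat a_\tau(\lambda)\hat a_\tau(-\lambda)+\hat\beta_\tau(\lambda)\hat\beta_\tau(-\lambda)$ is constantly $1$. Solving the system at $\lambda=0$ completes (b).

{\bf 3.} Still for arbitrary $q$, put $g_\tau=h_\tau*\beta_\tau$. For large $\Re\lambda$, step 2 gives
\[
\partial_\tau\hat g_\tau=\partial_\tau(\hat\beta_\tau/\hat a_\tau)=q(\tau)e^{-\lambda\tau}\hat h_\tau^2 .
\]
Thus $g_T-g_\tau=\int_\tau^Tq(t)(h_t*h_t)(\cdot-t)\,dt$ is supported in $[\tau,\infty)$. By (a), $q$ is the potential of $g_T|_{[0,T]}$. Conversely, any $g$ with potential $q$ satisfies $a_T*g=\beta_T$ on $[0,T]$, so it equals $g_T$ there. This formula for the inverse map is continuous in $q$.
\end{proof}

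For $\eta\in\R$ let
\[
\cX_\eta=\{\varphi\in H^r(0,T):\ \varphi^{(j)}(0)=0\ (j<r-1),\ \varphi^{(r-1)}(0)=\eta\}.
\]
If $\varphi\in\cX_\eta$ and $\rho\in L^2(0,T)$, then
\begin{equation}\label{e:conv}
\rho*\varphi\in\cX_0,\qquad(\rho*\varphi)^{(r)}=\eta\rho+\rho*\varphi^{(r)} .
\end{equation}
We say that $\varphi$ is \emph{flat} at $\tau$ if $\varphi^{(j)}(\tau)=0$ for $0\le j<r$.

\begin{lemma}\label{l:regular}
For every $\eta\in\R$, the map $g\mapsto q$ is a homeomorphism of $\cX_\eta$. If $q\in\cX_\eta$ is flat at $\tau\in(0,T]$, then
\begin{equation}\label{e:flat}
\partial^r\beta_\tau=\eta\delta+\chi\quad\text{for some }\chi\in L^2(0,\tau).
\end{equation}
\end{lemma}

\begin{proof}
{\bf 1.} Let $D_qe=e'+q\int_0^\cdot qe$, with domain $H^1$. By \eqref{e:EF}, $\cE$ maps $H^1$ into $H^1$ and $D_q\cE f=\cE (f')$.

Conversely, let $e\in H^1$ and put $f=e(0)+\int_0^\cdot\cE^{-1}D_qe$. Then $\cE f-e$ vanishes at $0$ and is annihilated by $D_q$, so it is zero by Gronwall's lemma. Thus $\cE$ maps $H^1$ onto $H^1$. By iteration it maps $H^m$ onto $\cD(D_q^m)$.

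{\bf 2.} Let $m\ge1$ and $q\in C\cap H^{m-1}$. The operator $e\mapsto q\int_0^\cdot qe$ is bounded on $H^j$ for $j\le m-1$, and depends continuously on $q$. Hence $\cD(D_q^m)=H^m$. Since $q=\cE g$, we have $g\in H^m$ if and only if $q\in H^m$. In that case
\[
\cE (g^{(m)})=D_q^mq=q^{(m)}+N_m(q),
\]
where $N_m$ is continuous from $C\cap H^{m-1}$ to $L^2$. By Lemma~\ref{l:bijection} and induction, $g\mapsto q$ is a homeomorphism of $H^m$ for each $m\ge1$.

Both $\cE-I$ and $\cE^{-1}-I$ are Volterra operators with bounded kernels. So if one of $g,q$ lies in $\cX_\eta$, then $q(t)-g(t)=O(t^r)$, and the other lies in $\cX_\eta$ too.

{\bf 3.} By \eqref{e:conv}, $\beta_\tau=g+\alpha_\tau*g$ lies in $H^r(0,\tau)$ and has the same derivatives of order $<r$ at $0$ as $g$. If $q$ is flat at $\tau$, then \eqref{e:goursat} gives $\beta_\tau(s)=o((\tau-s)^{r-1})$ as $s\uparrow\tau$. Hence $\beta_\tau$ is flat at $\tau$, and \eqref{e:flat} follows.
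\end{proof}

\subsection{The Dirac system}
We return to the function $g=G+k*G$ of \eqref{e:output}.

\begin{proposition}\label{p:dirac}
The map $k\mapsto q$ is a homeomorphism of $L^2(0,T;\R)$ onto $\cX_\gamma$. Let $E,F\in C([0,T];H^*)$ be the unique solution of
\begin{equation}\label{e:dirac}
E(\tau)=Ce^{\tau A}-\int_0^\tau q(t)F(t)e^{(\tau-t)A}\,dt,\qquad F(\tau)=\int_0^\tau q(t)E(t)\,dt .
\end{equation}
Then $Ex=\cE f_x$, $Fx=\cF f_x$, the functional $F$ is the state gain, and
\begin{equation}\label{e:cost}
V_k(\tau,x)=\int_0^\tau|E(t)x|^2\,dt .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{e:conv}, $g\in\cX_\gamma$ and $(g-G)^{(r)}=\gamma k+G^{(r)}*k$. This is a Volterra equation of the second kind for $k$. Thus $k\mapsto g$ is a homeomorphism onto $\cX_\gamma$, and Lemma~\ref{l:regular} applies. By \eqref{e:goursat} and Fubini's theorem, $x\mapsto\cE f_x$ and $x\mapsto\cF f_x$ solve the linear Volterra system \eqref{e:dirac}. The rest is Lemma~\ref{l:key}.
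\end{proof}

System \eqref{e:dirac} is the mild form of
\begin{equation}\label{e:diff}
E'=EA-qF,\qquad F'=qE,\qquad E(0)=C,\quad F(0)=0,
\end{equation}
and these equations hold on $\cD(A)$. For example, let $H=\R$, $A=0$ and $B=C=1$. Then $E=\cos\int_0^\cdot q$ and $F=\sin\int_0^\cdot q$. If the angle comes to rest at $\pi/2$, the cost cannot tell in which direction it moves next. We now show that, until $E$ and $F$ vanish together, a sign choice of this kind is the only source of non-uniqueness.

\section{Branching times. Proof of statement S3}\label{s:criterion}

Call $\tau\in(0,T)$ a \emph{branching time} of $q\in\cX_\gamma$ if one of the following holds:
\begin{enumerate}
\item[(a)] $E(\tau)=F(\tau)=0$;
\item[(b)] exactly one of $E(\tau),F(\tau)$ is zero, $q$ is flat at $\tau$, and $q\not\equiv0$ on $[\tau,T]$.
\end{enumerate}

\begin{proposition}\label{p:criterion}
Under Assumptions~\ref{a:scalar}, a kernel is identifiable if and only if its potential has no branching time.
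\end{proposition}

\begin{proof}
{\bf 1.} Suppose $\tau$ is a branching time. In case (a), $E=F=0$ on $[\tau,T]$ however $q$ is modified there, so the cost is unchanged.

In case (b), let $\tilde q=q$ on $[0,\tau]$ and $\tilde q=-q$ on $[\tau,T]$. Then $\tilde q\in\cX_\gamma$ and $\tilde q\ne q$. On $[\tau,T]$ the corresponding solution is
\begin{equation}\label{e:flip}
(\tilde E,\tilde F)=(-E,F)\ \text{ if }E(\tau)=0,\qquad(\tilde E,\tilde F)=(E,-F)\ \text{ if }F(\tau)=0 .
\end{equation}
In both cases Proposition~\ref{p:dirac} provides a second kernel with the same cost.

{\bf 2.} Conversely, suppose $q\ne\tilde q$ give the same cost, and hence the same $P_0$. By \eqref{e:cost} and \eqref{e:riccati}, $|\tilde E(t)x|=|E(t)x|$ and $|\tilde F(t)x|=|F(t)x|$ for all $t$ and $x$. These are real linear functionals, so
\[
\tilde E(t)=\pm E(t),\qquad\tilde F(t)=\pm F(t).
\]
By continuity, each sign is locally constant where the corresponding functional is nonzero.

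Near $t=0$ we have $\tilde E=E\ne0$. If $Cx\neq0$, both $F(t)x$ and $\tilde F(t)x$ are asymptotic to $\gamma t^rCx/r!$, so also $\tilde F=F$ near $0$. The equation $F'=qE$ gives $\tilde q=q$ there. Hence
\[
\tau:=\sup\{t:\ q=\tilde q\text{ on }[0,t]\}\in(0,T),
\]
and the two solutions coincide at $\tau$. If $E(\tau)$ and $F(\tau)$ were both nonzero, the same argument would give $q=\tilde q$ beyond $\tau$. If both are zero, we are in case (a).

{\bf 3.} Suppose $E(\tau)=0\ne F(\tau)$. On some interval $I=(\tau,\tau+\varepsilon)$ we have $\tilde F=F\neq0$, and so $\tilde q\tilde E=qE$. Thus $|\tilde q|=|q|$ wherever $E\ne0$. On any open subinterval where $E=0$, and hence $\tilde E=0$, the first equation of \eqref{e:diff} gives $q=\tilde q=0$. By continuity, $|\tilde q|=|q|$ on all of $I$.

If instead $F(\tau)=0\ne E(\tau)$, then $\tilde E=E\ne0$ on some such $I$, and so $\tilde q\tilde F=qF$. On open subintervals where $F=0$, the second equation of \eqref{e:diff} gives $q=\tilde q=0$. Again $|\tilde q|=|q|$ on $I$.

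In either case $q\not\equiv0$ on $I$, by the definition of $\tau$. The functions $q,\tilde q$ are of class $C^{r-1}$ and have the same derivatives of order $<r$ at $\tau$. If one of these were nonzero, $q$ and $\tilde q$ would have the same sign just after $\tau$, and would coincide there. So $q$ is flat at $\tau$, and we are in case (b).
\end{proof}

\begin{proof}[Proof of statement S3]
{\bf 1.} If $k=0$, then $g=f_B$ and $q=EB$. Hence $F(t)B=\int_0^tq^2>0$ for $t>0$. If $E(\tau)=0$, then
\[
E(t)=-\int_\tau^t(E(s)B)F(s)e^{(t-s)A}\,ds\qquad(t\ge\tau).
\]
By Gronwall's lemma, $E$ and $q$ vanish on $[\tau,T]$. So there is no branching time.

{\bf 2.} Let $\cR$ consist of those $q\in\cX_\gamma$ such that $F(T)\ne0$ and both $E(t)$ and $F(t)$ are nonzero at each zero $t\in(0,T]$ of $q$. Such a potential has no branching time.

The solution of \eqref{e:dirac} depends continuously on $q\in L^1$, uniformly in $t$. Since $q^{(r-1)}(0)=\gamma\ne0$, the positive zeros of $q$ stay away from $0$, locally uniformly in $q\in\cX_\gamma$. By compactness, $\cR$ is open.

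{\bf 3.} Fix $t>0$ and write $E_p,F_p$ for the solution with potential $p\in L^1(0,T)$. The Neumann series shows that $E_p(t)$ and $F_p(t)$ are analytic along each line in $L^1$. The linear term of $F_p(t)$ and the quadratic term of $E_p(t)$ are
\[
\int_0^tp(s)Ce^{sA}\,ds,\qquad-\frac12\int_0^t\!\!\int_0^tp(s)p(\sigma)Ce^{(t-|s-\sigma|)A}\,ds\,d\sigma .
\]
Neither vanishes for all $p$, because $C\ne0$. So the sets $\{p:E_p(t)\ne0\}$ and $\{p:F_p(t)\ne0\}$ are open and dense in $L^1$.

Let $q\in\cX_\gamma$ be a polynomial, and let $Z$ be the finite set formed by $T$ and the zeros of $q$ in $(0,T)$. The space $C_c^\infty((0,T)\setminus Z)$ is dense in $L^1$. It therefore contains some $\rho$ for which $E_{q+\rho}$ and $F_{q+\rho}$ vanish nowhere on $Z$. By analyticity, the same holds for $q+\varepsilon\rho$ for all small $\varepsilon\ne0$. For small $\varepsilon$ this function has the same zeros as $q$, so it belongs to $\cR$. Polynomials are dense in $\cX_\gamma$, hence so is $\cR$. Propositions~\ref{p:dirac} and \ref{p:criterion} conclude the proof.
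\end{proof}

\section{Proof of statement S1: uniqueness up to the threshold}\label{s:S1}

By Proposition~\ref{p:criterion}, it suffices to show that every branching time $\tau$ satisfies $\tau\ge T^*$. Drop the subscript $\tau$ from $\alpha,\beta,a,h$. For $f=f_x$ and $t\ge0$ we have
\begin{equation}\label{e:shift}
(a*f)(\tau+t)=E(\tau)e^{tA}x,\qquad(\check\beta*f)(t)=F(\tau)e^{tA}x .
\end{equation}

\smallskip\noindent
{\bf 1.} \emph{Suppose $E(\tau)=F(\tau)=0$.} By \eqref{e:unit},
\[
f=\check a*(a*f)+\beta*(\check\beta*f).
\]
By \eqref{e:shift}, this vanishes on $[\tau,\infty)$. So \eqref{e:obs} holds trivially.

\smallskip\noindent
{\bf 2.} \emph{Suppose $E(\tau)=0$ and $q$ is flat at $\tau$.} Put $\Gamma=\beta*\check\beta$. By \eqref{e:flat},
\[
\partial^{2r}\Gamma=(-1)^r(\gamma\delta+\chi)*(\gamma\delta+\check\chi),
\]
so the restriction of $\Gamma$ to $(0,\infty)$ lies in $H^{2r}$. From \eqref{e:unit} we get $a=\check h*(\delta-\Gamma)$, whence
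\[
\alpha(s)=-\Gamma(s)-\int_0^\tau h_0(\sigma)\Gamma(s+\sigma)\,d\sigma\qquad(s>0).
\]
Thus $\alpha\in H^{2r}(0,\infty)$, with support in $[0,\tau]$.

We claim that for $0\le j\le2r$ there is $\mu_j\in H^{2r-j}(0,\infty)$, supported in $[0,\tau]$, such that
\[
f_x^{(j)}(\tau)=\int_0^\tau\mu_j(s)f_x(\tau-s)\,ds\qquad\forall x\in\cD(A^j).
\]
For $j=0$, take $\mu_0=-\alpha$. If the claim holds for some $j<2r$, apply it to $Ax$ and integrate by parts. Since $\mu_j(\tau)=0$, we obtain the claim for $j+1$, with $\mu_{j+1}=\mu_j'+\mu_j(0)\mu_0$. The case $j=2r$ gives \eqref{e:obs}.

\smallskip\noindent
{\bf 3.} \emph{Suppose $F(\tau)=0$ and $q$ is flat at $\tau$.} Differentiate the second identity in \eqref{e:shift} $r$ times and use \eqref{e:flat}. Every free output then satisfies
\[
\gamma f(t)+\int_0^\tau\chi(s)f(t+s)\,ds=0\qquad(t>0).
\]
The entire function $\gamma+\hat\chi(-\lambda)$ is not identically zero. Choose $\kappa$, larger than the growth bound of the semigroup, so that this function has no zero on the line $\Re\lambda=\kappa$. Apply (K1) to the functions $e^{-\kappa t}f(t)$, with $\psi(s)=e^{-\kappa s}\chi(-s)$. It shows that the free outputs form a finite-dimensional space.

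Left translations act on this space as a continuous matrix semigroup, so its elements are analytic. For every $\sigma>0$, the $L^2(0,\sigma)$ seminorm is therefore a norm on it, and the functional $f\mapsto f^{(2r)}(\sigma)$ is bounded. Hence $T^*=0$. \qed

\section{Proof of statement S2: two kernels with the same cost}\label{s:S2}

Choose $\sigma<T$ at which \eqref{e:obs} holds, and $\varepsilon>0$ with $\tau:=\sigma+2\varepsilon<T$. We shall construct $q\in\cX_\gamma$ that vanishes on $[\tau,T]$ and has $E(\tau)=0$. By the Riesz representation theorem and translation, there is a real $\mu\in L^2(0,\sigma)$ such that
\begin{equation}\label{e:annih}
f_x^{(2r)}(t)+\int_0^\sigma\mu(s)f_x(t-s)\,ds=0\qquad(t\ge\sigma,\ x\in\cD(A^{2r})).
\end{equation}
The plan is to multiply $\lambda^{2r}+\hat\mu(\lambda)$ by transforms of measures with short support, until the product can serve as $\hat a$ in \eqref{e:unit}.

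\smallskip\noindent
{\bf 1.} \emph{Two auxiliary factors.} Take a smooth potential on $[0,\varepsilon]$ that equals $\gamma t^{r-1}/(r-1)!$ near $0$ and vanishes near $\varepsilon$. Let $a^{[1]}$ be its measure $a_\varepsilon$. Take also a potential in $C_c^\infty(0,1)$ with integral $\pi/2$, and let $a^{[2]}=\delta+\alpha^{[2]}$ be its measure at time $1$.

Lemmas~\ref{l:bijection} and \ref{l:regular}, on the respective intervals, give for real $\omega\ne0$
\begin{equation}\label{e:aux}
\begin{split}
|\hat a^{[1]}(i\omega)|^2&=1-\omega^{-2r}|\gamma+\hat\chi_1(i\omega)|^2,\\
|\hat a^{[2]}(i\omega)|^2&=1-\omega^{-2r}|\hat\chi_2(i\omega)|^2,
\end{split}
\end{equation}
with compactly supported $\chi_1,\chi_2\in L^2$. They also give $\hat a^{[2]}(0)=0$.

For $N\ge2r/\varepsilon$, put $\theta(s)=1+\int_0^{Ns}\alpha^{[2]}$ for $s\ge0$. This function vanishes for $s\ge1/N$, and
\[
\lambda\hat\theta(\lambda)=\hat a^{[2]}(\lambda/N),\qquad\|\theta\|_{L^1}\le c/N .
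\]

\smallskip\noindent
{\bf 2.} \emph{The measure $a$.} Let $\nu=a^{[1]}*\theta*\dots*\theta$, with $2r$ factors $\theta$. It is a bounded function supported in $[0,2\varepsilon]$. Define
\begin{equation}\label{e:a}
a=\partial^{2r}\nu+\mu*\nu,\qquad
\hat a(\lambda)=\hat a^{[1]}(\lambda)\,\hat a^{[2]}(\lambda/N)^{2r}\,\big(1+\lambda^{-2r}\hat\mu(\lambda)\big).
\end{equation}
Then $a=\delta+\alpha$ with $\alpha\in L^2(0,\tau)$.

By \eqref{e:aux} and the Riemann--Lebesgue lemma,
\[
|\hat a^{[1]}(i\omega)|^2\,\big|1+(i\omega)^{-2r}\hat\mu(i\omega)\big|^2=1-\omega^{-2r}(\gamma^2+o(1))\qquad(|\omega|\to\infty).
\]
Since $|\hat a^{[2]}|\le1$ on $i\R$, there is $\omega_0$, \emph{independent of $N$}, such that $|\hat a(i\omega)|<1$ for $|\omega|\ge\omega_0$. For $|\omega|\le\omega_0$,
\[
|\hat a(i\omega)|\le(c/N)^{2r}\big(\omega_0^{2r}+\|\mu\|_{L^1}\big).
\]
Fix $N$ so large that the right side is less than $1$. The real even function $W:=\delta-a*\check a$ is supported in $[-\tau,\tau]$, and we now have $\hat W>0$ on $i\R$.

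Multiplying the expressions \eqref{e:aux} according to \eqref{e:a}, we also find
\begin{equation}\label{e:W}
\hat W(i\omega)=\omega^{-2r}(\gamma^2+\ell(\omega))\qquad(|\omega|\ge1).
\end{equation}
Here $\ell$ is square integrable, because $\hat\chi_1,\hat\chi_2,\hat\mu$ are bounded and square integrable on $i\R$.

\smallskip\noindent
{\bf 3.} \emph{The function $\beta$.} By \eqref{e:W} and Plancherel's theorem,
\[
(1-\partial^2)^rW=\gamma^2\delta+\psi
\]
with a real even $\psi\in L^2(-\tau,\tau)$. The transform of this measure is positive on $i\R$. By (K2) it equals $b*\check b$, with $b=\gamma\delta+b_0$. On $(0,\infty)$ we have $b_0=\psi*\check b^{-1}$, so $b_0\in L^2(\R_+)$.

Let $\zeta(s)=s^{r-1}e^{-s}/(r-1)!$ for $s\ge0$, so that $\hat\zeta(\lambda)=(1+\lambda)^{-r}$. Put $\beta=b*\zeta$. By \eqref{e:conv}, its restriction to $[0,T]$ lies in $\cX_\gamma$. Comparing transforms on $i\R$ gives
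\[
\beta*\check\beta=W,\qquad\beta=\big((1-\partial)^rW\big)*\check b^{-1}.
\]
The first identity is \eqref{e:unit}. The second shows that $\beta$ vanishes on $(\tau,\infty)$, since $\check b^{-1}$ is supported in $(-\infty,0]$.

\smallskip\noindent
{\bf 4.} \emph{The two kernels.} Let $g=h*\beta$ on $[0,T]$. By \eqref{e:conv}, $g\in\cX_\gamma$, and so its potential $q$ lies in $\cX_\gamma$. Lemma~\ref{l:bijection}(a) shows that $(\alpha_t,\beta_t)=(\alpha,\beta)$ for every $t\in[\tau,T]$. In particular, $q(t)=\beta(t)=0$ on $[\tau,T]$.

For $x\in\cD(A^{2r})$, equations \eqref{e:a} and \eqref{e:annih} give
\[
E(\tau)x=(a*f_x)(\tau)=\int_0^{2\varepsilon}\nu(s)\,\big(f_x^{(2r)}+\mu*f_x\big)(\tau-s)\,ds=0 .
\]
By density, $E(\tau)=0$. Take any nonzero $\rho\in C_c^\infty(\tau,T)$. The potentials $q+\rho$ and $q-\rho$ lie in $\cX_\gamma$, so they come from two distinct kernels in $L^2(0,T;\R)$. By \eqref{e:flip} and \eqref{e:cost}, these kernels have the same optimal cost and the same state gain. \qed

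\section{Proof of Theorem~\ref{t:multi}: several inputs and outputs}\label{s:multi}

Here Assumptions~\ref{a:scalar} are dropped. Inner products are linear in the first argument.

\smallskip\noindent
{\bf 1.} By the closed graph theorem $AB$ is bounded, so $G$ is strongly $C^1$ with bounded derivative on $[0,T]$. The optimality system \eqref{e:opt} holds for vector-valued functions. For $\xi\in U$, let $(\alpha_\tau(\cdot)\xi,\beta_\tau(\cdot)\xi)$ be its solution with $f=g(\cdot)\xi$. As in Section~\ref{s:dirac}, $q(\tau)=\beta_\tau(\tau)\in\cL(U,H)$ is continuous in $\tau$, and
\[
(F(\tau)x,\xi)=(S_\tau^{-1}f_x,g\xi)=\int_0^\tau(f_x(s),\beta_\tau(s)\xi)\,ds .
\]
The operators $\alpha_\tau(s)$ are uniformly bounded. Since $\beta_\tau=g+g*\alpha_\tau$ and $g'=G'+kCB+k*G'$, we have $\beta_\tau(0)=CB$ and $\|\beta_\tau'(s)\|\le c(1+|k(s)|)$.

Take $x=\phi_n$, so that $f_x(s)=e^{\lambda_ns}C\phi_n$, and integrate by parts:
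\[
\lambda_nF(\tau)\phi_n=e^{\lambda_n\tau}q(\tau)^*C\phi_n-B^*C^*C\phi_n-\int_0^\tau e^{\lambda_ns}\beta_\tau'(s)^*C\phi_n\,ds .
\]
Put $v=B^*C^*z$. The Riemann--Lebesgue lemma in $L^1(0,\tau;U)$ gives
\[
\lambda_nF(\tau)\phi_n=e^{\lambda_n\tau}q(\tau)^*z-v+o(1)\quad\text{in }U
\]
for each $\tau$, with a remainder bounded uniformly in $n$ and $\tau$.

\smallskip\noindent
{\bf 2.} Pass to a subsequence with $\Re\lambda_n\to\kappa$, and let $\omega_n=\Im\lambda_n$. Expand the squared norm in the last formula. Dominated convergence and the Riemann--Lebesgue lemma yield
\[
\lim_{n\to\infty}\int_0^te^{-i\omega_n\tau}\|\lambda_nF(\tau)\phi_n\|^2\,d\tau=-\int_0^te^{\kappa\tau}(z,q(\tau)v)\,d\tau .
\]
On the other hand, \eqref{e:riccati} gives
\[
\|F(\tau)\phi_n\|^2=\|C\phi_n\|^2+(2\Re\lambda_n-\partial_\tau)V_k(\tau,\phi_n).
\]
Thus the data determine the scalar function $(z,q(\cdot)v)$ on $[0,T]$.

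\smallskip\noindent
{\bf 3.} Let $k,\tilde k$ have the same data, and put $m=\int_0^\cdot(k-\tilde k)$. Then
\[
g-\tilde g=m\,CB+m*G' .
\]
We have $(q-g)(\tau)v=(g*\alpha_\tau v)(\tau)$, where $\alpha_\tau v=-\cG_\tau^*S_\tau^{-1}(gv)$ and $\|S_\tau^{-1}\|\le1$. The resolvent identity therefore gives, with constants independent of $\tau$,
\[
\|(q-\tilde q)(\tau)v-(g-\tilde g)(\tau)v\|\le c\Big(\int_0^\tau\|g-\tilde g\|^2\Big)^{1/2}\le c'\|m\|_{L^2(0,\tau)} .
\]
Take the inner product with $z$. By step 2, $(z,(q-\tilde q)v)=0$, while $(z,CBv)=\|v\|^2>0$. Hence $|m(\tau)|^2\le c''\int_0^\tau|m|^2$. Gronwall's lemma gives $m=0$, that is, $k=\tilde k$. \qed

\appendix
\section*{Appendix. Proof of Proposition~\ref{p:examples}: computing the threshold}

The finite-dimensional case is the last argument of Section~\ref{s:S1}. In (i) and (ii) we have $B\in\cD(A)$ and $CB\ne0$. In (iii), $G$ is the fundamental solution, which is locally Lipschitz with $G(0)=1$. So $r=1$ in each case.

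\smallskip\noindent
{\bf 1.} For the heat equation on $(0,\pi)$, we have $f_x(t)=\sum_{n\ge1}c_ne^{-n^2t}$. By \cite{FR}, for all $\tau,\varepsilon>0$ these exponentials have a biorthogonal family in $L^2(0,\tau)$ with norms at most $Ke^{\varepsilon n^2}$. Taking $\varepsilon=\tau/2$ gives
\[
|f_x''(\tau)|\le K\sum_{n\ge1}n^4e^{-n^2\tau/2}\,\|f_x\|_{L^2(0,\tau)} .
\]
Hence $T^*=0$.

\smallskip\noindent
{\bf 2.} Suppose $T^*<\infty$. After complexification, \eqref{e:annih} shows that $p(\lambda)=\lambda^2+\hat\mu(\lambda)$ vanishes at every eigenvalue of $A$ that has an eigenvector outside $\ker C$. Since $\hat\mu$ is bounded on $i\R$, the entire function $p$ has only finitely many zeros there. In (ii) there are infinitely many such eigenvalues on $i\R$, a contradiction.

Also, $e^{\sigma\lambda}p(\lambda)/(1-\lambda)^2$ is a nonzero bounded analytic function on $\Re\lambda<0$. By the Blaschke condition, its real zeros $\lambda\le-1$ satisfy $\sum1/|\lambda|<\infty$. On the square, the eigenvalues $-(j^2+l^2)$ include the negatives of all primes congruent to $1$ modulo $4$. The reciprocals of these primes have a divergent sum, which is again a contradiction. So $T^*=\infty$ in both cases.

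\smallskip\noindent
{\bf 3.} In (iii), a free output $f=f_x$ with $x\in\cD(A^2)$ satisfies $f''(\tau)=f(\tau-2d)$ for $\tau>2d$. If $\tau>3d$, then $\tau-2d\in(d,\tau)$ and $\|f'\|_{L^2(d,\tau)}\le\|f\|_{L^2(0,\tau)}$. The Sobolev inequality on $(d,\tau)$ gives \eqref{e:obs}.

Now let $2d<\tau<3d$ and $\varphi\in C_c^\infty(0,d)$. The datum $x=(0,-\varphi'(\cdot+d))$ belongs to $\cD(A^2)$. Its free output equals $\varphi$ on $[0,d]$, and integrating the equation gives $\|f\|_{L^2(0,3d)}\le c\|\varphi\|_{L^2}$. Thus \eqref{e:obs} would bound $|\varphi(\tau-2d)|$ by a fixed multiple of $\|\varphi\|_{L^2}$, which is impossible. So \eqref{e:obs} fails at $\tau$, and hence at all earlier times. Therefore $T^*=3d$. \qed

\end{document}
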